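\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}(0,1)}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{When Cluster-Robust Inference Works:\\ Necessary and Sufficient Conditions without Tail Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cluster-robust (CR) inference can fail when cluster sizes are heavy-tailed.
Existing characterizations of this failure assume a finite mean cluster size, together with a power law or a stable domain of attraction.
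We remove these assumptions.
For i.i.d.\ clusters and one regressor, the CR $t$-statistic is asymptotically standard normal if and only if two conditions hold: the largest cluster leverage vanishes, and the cluster score is centered and in the domain of attraction of the normal law.
No moment or tail condition is imposed, and the jackknife obeys the same criterion.
With several regressors, we give one exact criterion that leaves the scores unrestricted and another that leaves the cluster sizes unrestricted.
If cluster sizes have tail exponent $\beta$ and the score variance grows like the size to the power $1+\gamma$, conventional inference works exactly when $\beta\ge 1+\gamma$.
We also obtain an exact criterion for the weighted CR method.
\end{abstract}

\section{Introduction}

Cluster-robust (CR) standard errors leave the dependence within clusters unspecified.
They do not leave the cluster sizes unrestricted.
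Sasaki and Wang (2022) make this point for sizes that follow a power law with exponent $\beta\in(1,2)$.
Their Theorem 1 gives conditions under which the cluster score inherits this exponent, so that the usual proof of asymptotic normality breaks down.
Chiang, Sasaki and Wang (2025) show that, within stable domains of attraction of index $\alpha\in(1,2]$, the CR $t$-statistic is asymptotically normal only for $\alpha=2$.

Both results presuppose regular tails and a finite mean cluster size.
The second restriction excludes Zipf's law and all heavier tails.
It also removes one of the two effects of a large cluster.
Such a cluster may have a large score, and it may pull the fitted regression toward itself and distort every residual.
We refer to the second effect as leverage.
With leverage, the $t$-statistic is not close to a self-normalized sum of independent variables.
Moreover, skewed heavy-tailed scores tend to spread out its distribution, while leverage can compress it.
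One must therefore ask whether the two effects can cancel.

Our main result, Theorem \ref{thm:main}, shows that they cannot.
With one regressor, it identifies all distributions of a cluster for which the CR $t$-statistic is asymptotically standard normal.
The jackknife, although designed to correct for leverage, works for exactly the same distributions.

Two further theorems treat several regressors.
Theorem \ref{thm:scores} restricts only the regressors and allows any score distribution.
Theorem \ref{thm:sizes} restricts the scores given the size and allows any size distribution.
The latter shows that the critical exponent is two under cluster-level random effects, one under weak dependence, and in between under long memory.

\section{Relation to the Literature}

Djogbenou, MacKinnon and Nielsen (2019) and Hansen and Lee (2019) give sufficient conditions for CR inference with unequal clusters, and describe a trade-off between size and dependence.
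Our sufficiency arguments are of this familiar kind.
The contribution of this paper is necessity.

The closest result is Theorem 1 of Chiang, Sasaki and Wang (2025), the paper into which Sasaki and Wang (2022) was merged.
It assumes a finite mean size, a law of large numbers for the design matrix, and a common stable index $\alpha\in(1,2]$ for the score and the design.
Our Theorem \ref{thm:main} drops all three assumptions in the case of one regressor.
For several regressors, Theorem \ref{thm:scores} drops the stable attraction, but it concerns all contrasts together, whereas their theorem concerns a single contrast.
Kojevnikov and Song (2023) study a different question, namely whether any procedure can succeed in the presence of large clusters.

In probability theory, Gin\'e, G\"otze and Mason (1997) characterize the asymptotic standard normality of Student's statistic, confirming a conjecture of Logan, Mallows, Rice and Shepp (1973).
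Gin\'e and G\"otze (2004) treat symmetric random vectors, and Wang and Zhou (2026) treat Hotelling's statistic without symmetry.
Li, Liu, Shao, Shi and Xu (2026) treat self-normalized sums of independent triangular arrays.
Leverage is absent from these problems.
The theorem of Gin\'e, G\"otze and Mason is the case of Theorem \ref{thm:main} in which all clusters have the same design.
We use that theorem, and we borrow from its proof the idea of working with the moments of the self-normalized sum.
The new steps separate leverage from large scores and then show that leverage must vanish.

Finally, Sasaki and Wang (2022) propose weighting clusters by their inverse sizes, and Yomakou, Taamouti and Tsyawo (2026) extend this remedy to Z-estimators.
These papers give sufficient conditions.
Section \ref{sec:wcr} gives a necessary and sufficient one for the linear model.

\section{Review of the Statistics and of Relative Stability}

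Cluster $g\in\{1,\dots,G\}$ has size $N_g$, an $N_g\times d$ regressor matrix $X_g$, and an outcome vector $Y_g$.
Fix $\theta\in\mathbb{R}^d$ and let $U_g=Y_g-X_g\theta$.
We do not yet assume exogeneity.
Write
\[
A_g=X_g'X_g,\quad S_g=X_g'U_g,\quad A=\sum_g A_g,\quad S=\sum_g S_g,\quad V=\sum_g S_gS_g' .
\]
The least squares estimator satisfies $\widehat\theta-\theta=A^{-1}S$.
The leverage of cluster $g$ is $H_g=A_gA^{-1}$, and its residual score is $\widehat S_g=S_g-H_gS$.
For $k\in\{0,1\}$, define
\[
\widetilde S_g=(I-H_g)^{-k}\widehat S_g,\qquad
\widehat V_k=A^{-1}\Big(\sum_g\widetilde S_g\widetilde S_g'\Big)A^{-1}.
\]
Then $\widehat V_0$ is the conventional CR variance estimator, up to an adjustment factor that tends to one.
Deleting cluster $g$ changes $\widehat\theta$ by $-(A-A_g)^{-1}\widehat S_g$, so $\widehat V_1$ is the jackknife estimator $\sum_g(\widehat\theta_{-g}-\widehat\theta)(\widehat\theta_{-g}-\widehat\theta)'$.
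The $t$-statistic for a contrast $r\ne0$ and the Wald statistic are
\[
T_k(r)=\frac{r'(\widehat\theta-\theta)}{(r'\widehat V_kr)^{1/2}},\qquad
W_k=(\widehat\theta-\theta)'\widehat V_k^{-1}(\widehat\theta-\theta).
\]
We set them to $+\infty$ when they are undefined.
We also use the self-normalized sum $R(v)=v'S/(v'Vv)^{1/2}$, with $0/0=0$.
For $d=1$, write $T_k=T_k(1)$ and $R=R(1)$.

A random variable $\xi\ge0$ with $\PP(\xi>0)>0$ is \emph{relatively stable} if
\[
\frac{x\,\PP(\xi>x)}{\E[\min(\xi,x)]}\rightarrow0\quad\text{as }x\rightarrow\infty .
\]
Relative stability of $\xi^2$ is the classical condition for a nondegenerate $\xi$ to lie in the domain of attraction of the normal law.
We use two known facts.
\begin{description}
\item[(F1)] $\xi$ is relatively stable if and only if $\max_{g\le G}\xi_g/\sum_{g\le G}\xi_g\pto0$ for i.i.d.\ copies $\xi_g$.
The property follows from $\E[\xi]<\infty$, and it implies $\E[\xi^q]<\infty$ for $0<q<1$.
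If $\PP(\xi>x)$ is regularly varying with index $-\beta$, it holds if and only if $\beta\ge1$.
See O'Brien (1980) and Bingham, Goldie and Teugels (1987, Chapter 8).
\item[(F2)] If the $v'S_g$ are i.i.d.\ and not almost surely zero, then $R(v)\dto\NN$ if and only if $(v'S_g)^2$ is relatively stable and $\E[v'S_g]=0$ (Gin\'e, G\"otze and Mason, 1997).
\end{description}

\section{A Necessary and Sufficient Condition}

The following assumption is maintained throughout.

\begin{assumption}\label{a:iid}
1. $(N_g,X_g,Y_g)$ is i.i.d.\ across $g$, with a law that does not depend on $G$.
2. $\PP(v'S_g\ne0)>0$ for every $v\ne0$.
\end{assumption}

Part 2 only excludes scores that vanish identically in some direction.
No moment is required to exist.
The errors may depend on one another, on the regressors and on the cluster size in any way.

We begin with $d=1$.
This covers the sample mean, for which $A_g=N_g$.
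It also covers a single slope after cluster fixed effects or cluster-specific trends have been partialled out.

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{a:iid} holds with $d=1$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The CR statistic satisfies $T_0\dto\NN$.
\item[(ii)] The jackknife statistic satisfies $T_1\dto\NN$.
\item[(iii)] $A_g$ and $S_g^2$ are both relatively stable, and $\E[S_g]=0$.
\end{enumerate}
\end{theorem}

\noindent
Appendix \ref{app:main} contains the proof.

Condition (iii) involves only the two marginal distributions.
No form of dependence between the design and the score can make up for its failure.

The proof has two main ideas.
First, suppose that a cluster can have both high leverage and a large score.
In a sample that is smaller by a factor $t$, such a cluster appears with probability of order $t$, and it then makes $T_0^2$ at least of order $1/t$.
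This is incompatible with normal tails, and a related argument handles $T_1$.
Hence leverage and large scores come from different clusters, and $T_k^{-2}$ is asymptotically the sum of $R^{-2}$ and an independent nonnegative leverage term.
Second, the symmetry of the normal law passes through this decomposition to $R$.
A Tauberian argument then gives $\E[R^2]\to1$.
Any leverage would therefore reduce the variance of the limit of $T_k$ below one.

\begin{remark}[Neither Condition Is Redundant]
Consider the sample mean.
If $N_g=1$, then $A_g$ is relatively stable, while $S_g^2$ need not be.
If $N_g$ has tail exponent below one and $S_g$ is standard normal, then $S_g^2$ is relatively stable and $A_g$ is not.
In the latter case $R\dto\NN$, but neither $T_0$ nor $T_1$ has this limit.
\end{remark}

\section{Several Regressors with Arbitrary Scores}

With several regressors, a heavy tail in one coordinate of the score can affect other contrasts through the estimated design matrix.
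The next theorem does not require the coordinates to have comparable tails.

\begin{theorem}\label{thm:scores}
Suppose that Assumption \ref{a:iid} holds and $\E\|A_g\|^p<\infty$ for some $p>1$. For each $k\in\{0,1\}$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $T_k(r)\dto\NN$ for every $r\ne0$.
\item[(ii)] $(v'S_g)^2$ is relatively stable for every $v\ne0$, and $\E[S_g]=0$.
\end{enumerate}
When they hold, $W_k=(1+o_p(1))\,S'V^{-1}S$.
\end{theorem}

\noindent
Appendix \ref{app:scores} contains the proof.

The moment condition on $A_g$ follows from the assumptions of Chiang, Sasaki and Wang (2025).
The last assertion reduces the Wald statistic to Hotelling's statistic.
By the theorem of Wang and Zhou (2026), when (ii) holds, $W_k\dto\chi^2_d$ if and only if $S$ is asymptotically $\mathcal{N}(0,I)$ after normalization by some nonrandom matrices.

\section{Several Regressors with Arbitrary Cluster Sizes}

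We next express the criterion in terms of the size distribution.
This requires a link between the size of a cluster and the scale of its score.
Matrix inequalities are in the positive semidefinite order.

\begin{assumption}\label{a:size}
There are constants $c,C>0$ and $p\in(1,2]$, and a nondecreasing function $\kappa:\mathbb{N}\to(0,\infty)$, such that the following hold with $\sigma^2(n)=n\kappa(n)$.
\begin{enumerate}
\item $\E[S_g|X_g]=0$ and $\E[S_gS_g'|X_g]\le C\kappa(N_g)A_g$.
\item $\E[S_gS_g'|N_g]\ge c\,\sigma^2(N_g)I$.
\item $\E\big[\|A_g/N_g\|^p+\|S_g/\sigma(N_g)\|^{2p}\,\big|\,N_g\big]\le C$.
\item $\E[A_g/N_g|N_g]=Q(N_g)$, where $Q(n)$ converges as $n\to\infty$.
\end{enumerate}
\end{assumption}

The function $\kappa$ is the order of the design effect.
Part 1 holds if $\E[U_g|X_g]=0$ and the largest eigenvalue of $\mathrm{Var}(U_g|X_g)$ is at most $C\kappa(N_g)$.
Weak dependence corresponds to $\kappa(n)=1$, and a cluster-level random effect to $\kappa(n)=n$.
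Autocorrelations of order $j^{\gamma-1}$ at lag $j$, with $0<\gamma<1$, correspond to $\kappa(n)=n^\gamma$.
Part 2 requires this order to be attained in every direction, so it excludes scores whose coordinates grow at different rates.
Parts 3 and 4 concern normalized quantities and put no restriction on the law of $N_g$.
The matrix $A_g$ may be singular, as it is when treatment is assigned by cluster.

\begin{theorem}\label{thm:sizes}
Under Assumptions \ref{a:iid} and \ref{a:size}, exactly one of the following cases occurs.
\begin{enumerate}
\item[(a)] $\sigma^2(N_g)$ is relatively stable. Then $T_k(r)\dto\NN$ and $W_k\dto\chi^2_d$ for all $r\ne0$ and $k\in\{0,1\}$.
\item[(b)] $N_g$ is relatively stable but $\sigma^2(N_g)$ is not. Then $T_k(r)\dto\NN$ fails for every $r\ne0$ and both $k$.
\item[(c)] $N_g$ is not relatively stable. Then there is $c_*>0$ such that
\[
\limsup_{G\to\infty}\PP(W_0\ge x)\ge c_*/x\quad\text{for all sufficiently large }x .
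\]
\end{enumerate}
\end{theorem}

\noindent
Appendix \ref{app:sizes} contains the proof.

Say that conventional CR inference is \emph{valid} if $W_0\dto\chi^2_d$ and $T_0(r)\dto\NN$ for all $r\ne0$.
Chi-squared tails decay exponentially, so validity fails in case (c).
Thus validity is equivalent to relative stability of $\sigma^2(N_g)$, and (F1) gives the threshold for power laws.

\begin{corollary}\label{cor:power}
Suppose that Assumptions \ref{a:iid} and \ref{a:size} hold with $\kappa(n)=n^\gamma$, $\gamma\in[0,1]$, and that $\PP(N_g>x)$ is regularly varying with index $-\beta<0$.
Conventional CR inference is valid if and only if $\beta\ge1+\gamma$.
\end{corollary}

\begin{remark}[The Exponent Two]
For $\gamma=1$, Corollary \ref{cor:power} confirms the threshold of Sasaki and Wang (2022) and extends the failure to $\beta\le1$.
For $\gamma<1$ the threshold is lower.
Their tail theorem is derived for nonnegative individual scores, whose sum grows linearly in $N_g$, while centered scores can grow more slowly.
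They note this possibility for independent observations with $\beta>1$.
Under weak dependence, conventional inference remains valid even under Zipf's law, $\beta=1$.
\end{remark}

\section{Consequence for the Weighted Method}\label{sec:wcr}

The weighted CR (WCR) estimator of Sasaki and Wang (2022) is least squares applied to $N_g^{-1/2}(X_g,Y_g)$.
We compute its analytic and jackknife standard errors from the same weighted regression.
Applying Theorem \ref{thm:scores} to the rescaled data gives the following result.

\begin{corollary}
Suppose that Assumption \ref{a:iid} holds and $\E\|A_g/N_g\|^p<\infty$ for some $p>1$.
With either standard error, all WCR $t$-statistics are asymptotically standard normal if and only if $(v'S_g/N_g)^2$ is relatively stable for every $v\ne0$ and $\E[S_g/N_g]=0$.
\end{corollary}

Compared with Theorem 3 of that paper, this requires no regular variation, no bounded copula density, no independence between sizes and scores, and no finite score variance.
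For $d=1$, Theorem \ref{thm:main} gives the exact criterion for any positive weights $\omega(N_g)$, with no moment condition.

\section{Summary and Discussions}

With one regressor, the CR and jackknife $t$-statistics have a standard normal limit exactly when the score is centered and no cluster has a non-negligible share of the design or of the squared scores.
With several regressors, we have exact criteria when either the scores or the sizes are unrestricted.

Three limitations should be noted.
We do not have a criterion for $d>1$ that leaves both the design and the scores unrestricted.
The proof of Theorem \ref{thm:main} uses the sign of $T_k$, so it does not settle whether $T_k^2\dto\chi_1^2$ alone implies (iii).
Finally, failure of the normal limit need not mean over-rejection at a given level, although Theorem \ref{thm:sizes}(c) establishes over-rejection, along a subsequence, at every sufficiently small level.

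\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bingham, N. H., C. M. Goldie and J. L. Teugels (1987): \emph{Regular Variation}, Cambridge University Press.
\item Chiang, H. D., Y. Sasaki and Y. Wang (2025): ``Genuinely Robust Inference for Clustered Data,'' arXiv:2308.10138. Numbering refers to the version that includes size-adjusted reweighting.
\item Djogbenou, A. A., J. G. MacKinnon and M. \O. Nielsen (2019): ``Asymptotic Theory and Wild Bootstrap Inference with Clustered Errors,'' \emph{Journal of Econometrics}, 212, 393--412.
\item Gin\'e, E. and F. G\"otze (2004): ``On Standard Normal Convergence of the Multivariate Student $t$-Statistic for Symmetric Random Vectors,'' \emph{Electronic Communications in Probability}, 9, 162--171.
\item Gin\'e, E., F. G\"otze and D. M. Mason (1997): ``When Is the Student $t$-Statistic Asymptotically Standard Normal?'' \emph{Annals of Probability}, 25, 1514--1531.
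\item Hansen, B. E. and S. Lee (2019): ``Asymptotic Theory for Clustered Samples,'' \emph{Journal of Econometrics}, 210, 268--290.
\item Kojevnikov, D. and K. Song (2023): ``Some Impossibility Results for Inference with Cluster Dependence with Large Clusters,'' \emph{Journal of Econometrics}, 237.
\item Li, X., S.-H. Liu, Q.-M. Shao, H. Shi and J.-Y. Xu (2026): ``Necessary and Sufficient Conditions for the Self-Normalized Central Limit Theorem for Independent Triangular Arrays,'' arXiv:2611.08137.
\item Logan, B. F., C. L. Mallows, S. O. Rice and L. A. Shepp (1973): ``Limit Distributions of Self-Normalized Sums,'' \emph{Annals of Probability}, 1, 788--809.
\item O'Brien, G. L. (1980): ``A Limit Theorem for Sample Maxima and Heavy Branches in Galton--Watson Trees,'' \emph{Journal of Applied Probability}, 17, 539--545.
\item Sasaki, Y. and Y. Wang (2022): ``Non-Robustness of the Cluster-Robust Inference: with a Proposal of a New Robust Method,'' arXiv:2210.16991.
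\item von Bahr, B. and C.-G. Esseen (1965): ``Inequalities for the $r$th Absolute Moment of a Sum of Random Variables, $1\le r\le2$,'' \emph{Annals of Mathematical Statistics}, 36, 299--303.
\item Wang, S. and W. Zhou (2026): ``Hotelling's $T^2$ and the Generalized Domain of Attraction of the Normal Law,'' arXiv:2611.14977.
\item Yomakou, A. M., A. Taamouti and E. S. Tsyawo (2026): ``Z-Estimation under Unignorably Large Clusters,'' arXiv:2611.10925.
\end{list}

\appendix
\section*{Appendix}

Appendix \ref{app:lemmas} collects four lemmas, and Appendix \ref{app:proofs} proves the theorems.
Norms are Euclidean for vectors and spectral for matrices.
Constants $c$ and $C$ may change from line to line unless they are explicitly fixed.
We write $Z$ for a standard normal variable, and
\[
\Delta=\|S\|+(\tr V)^{1/2},\qquad \ell=\Big(\sum_g\|H_g\|^2\Big)^{1/2},\qquad J_G=\|S\|^2/\tr V,
\]
with $J_G=0$ if $V=0$.

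\section{Auxiliary Lemmas}\label{app:lemmas}

\begin{lemma}\label{lem:resid}
Let $Q$ be positive definite, and let $n_G>0$ be possibly random.
If $\epsilon_G=\ell+\|A/n_G-Q\|\pto0$, then for both $k$, uniformly over unit vectors $v$,
\begin{equation}\label{eq:lin}
T_k(Qv)=\frac{v'S+O_p(\epsilon_G\Delta)}{(v'Vv)^{1/2}+O_p(\epsilon_G\Delta)} .
\end{equation}
If also $\epsilon_G\Delta=o_p(\lambda_{\min}(V)^{1/2})$, then $W_k=(1+o_p(1))S'V^{-1}S$.
\end{lemma}

\begin{proof}
The difference $\widetilde S_g-S_g$ equals $-H_gS$ for $k=0$ and $(I-H_g)^{-1}H_g(S_g-S)$ for $k=1$.
Hence $(\sum_g\|\widetilde S_g-S_g\|^2)^{1/2}\le2\ell\Delta$ when $\ell\le1/2$.
With $v_G=n_GA^{-1}Qv=v+O_p(\epsilon_G)$, we have
\[
T_k(Qv)=\frac{v_G'S}{(\sum_g(v_G'\widetilde S_g)^2)^{1/2}},\qquad W_k=S'\Big(\sum_g\widetilde S_g\widetilde S_g'\Big)^{-1}S .
\]
The triangle inequality gives \eqref{eq:lin}.
Under the extra condition it also gives $V^{-1/2}(\sum_g\widetilde S_g\widetilde S_g')V^{-1/2}\pto I$.
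\end{proof}

For $d=1$, the next lemma is due to Gin\'e, G\"otze and Mason (1997).

\begin{lemma}\label{lem:mom}
If $(J_G)$ is tight, then $\sup_G\E[J_G^q]<\infty$ for every $q>0$.
\end{lemma}

\begin{proof}
Choose $M\ge32$ with $\sup_G\PP(J_G\ge M/32)\le1/16$.
Assign the clusters independently and uniformly to $j$ blocks.
Call a block high if the statistic $J$ computed from it is at least $M/32$.
Given the assignment, the blocks are independent.
So the probability that at least $j/2$ of them are high is at most $2^j16^{-j/2}=2^{-j}$.

Now fix data with $J_G\ge Mj$.
Let $u_g=S'S_g/(\|S\|(\tr V)^{1/2})$ and $\omega_g=\|S_g\|^2/\tr V$.
Over a given block, $\sum u_g$ has mean at least $(M/j)^{1/2}$ and variance at most $1/j$, and $\sum\omega_g$ has mean $1/j$.
With probability at least $3/4$, therefore, $\sum u_g\ge\frac12(M/j)^{1/2}$ and $\sum\omega_g\le8/j$.
The block is then high, because its statistic is at least $(\sum u_g)^2/\sum\omega_g$.
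By Markov's inequality, at least $j/2$ blocks are high with probability at least $1/2$.
Thus $\PP(J_G\ge Mj)\le2^{1-j}$ for all $j$ and $G$.
\end{proof}

The next lemma is the Tauberian step.
It does not assume that the self-normalized sum converges in law.

\begin{lemma}\label{lem:taub}
Let $R_\lambda$ be the self-normalized sum of a Poisson$(\lambda)$ number of i.i.d.\ copies of a scalar $\xi$ with $\PP(\xi\ne0)>0$.
If $\sup_\lambda\E[R_\lambda^2]<\infty$ and $\E[R_\lambda]\to0$ as $\lambda\to\infty$, then $\E[R_\lambda^2]\to1$.
\end{lemma}

\begin{proof}
For $u>0$, let
\[
m(u)=\E[\xi e^{-u^2\xi^2}],\qquad \psi(u)=\E[1-e^{-u^2\xi^2}],\qquad \varphi(u)=\E[u^2\xi^2e^{-u^2\xi^2}].
\]
Then $\psi(0+)=0$ and $0<\varphi(u)=u\psi'(u)/2\le\psi(u)$.
Insert $x^{-1/2}=2\pi^{-1/2}\int_0^\infty e^{-u^2x}du$ and $x^{-1}=2\int_0^\infty ue^{-u^2x}du$, with $x$ the sum of squares, and average over the Poisson count.
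This gives
\begin{align}
\E[R_\lambda]&=\frac{2\lambda}{\sqrt\pi}\int_0^\infty m\,e^{-\lambda\psi}\,du,\label{eq:m1}\\
\E[R_\lambda^2]&=1-e^{-\lambda\PP(\xi\ne0)}+2\lambda^2\int_0^\infty u\,m^2e^{-\lambda\psi}\,du.\label{eq:m2}
\end{align}
We must show that the last term vanishes.

\emph{Step 1: Bounds.}
For $K\ge1$, the inequality $1-e^{-z}\le\min(z,\sqrt z)$ gives
\begin{equation}\label{eq:inc}
\begin{gathered}
|m(u)-m(Ku)|\le\sqrt{K^2-1}\,\varphi(u)/u,\\
\psi(Ku)\le\psi(u)+(K^2-1)\varphi(u)\le K^2\psi(u).
\end{gathered}
\end{equation}
Take $\lambda=1/\psi(u)$ in \eqref{eq:m2} and restrict the integral to $[u,2u]$, where $\lambda\psi\le4$.
This shows $\min_{[u,2u]}|m|\le C\psi(u)/u$.
By \eqref{eq:inc}, $u|m(u)|\le C\psi(u)$ for all $u$.
Applying this bound at $Ku$ and using \eqref{eq:inc} again,
\begin{equation}\label{eq:interp}
u|m(u)|\le C\{\psi(u)/K+K\varphi(u)\}\qquad\text{for all }K\ge1 .
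\end{equation}
Also, from $|m(y)|\le|m(u)|+\int_y^u|m'|$ for $y<u$,
\begin{equation}\label{eq:L1}
\int_0^u|m|\le u|m(u)|+\int_0^uy|m'(y)|\,dy
\le u|m(u)|+\E\int_0^{u|\xi|}2z^2e^{-z^2}dz\le C\psi(u).
\end{equation}
Consequently, for every $\lambda$,
\begin{equation}\label{eq:mass}
\lambda\int_0^\infty|m|e^{-\lambda\psi}du=\int_0^\infty e^{-y}\lambda\int_{\{\lambda\psi\le y\}}|m|\,du\,dy\le C .
\end{equation}

\emph{Step 2: $u\,m(u)=o(\psi(u))$ as $u\to0$.}
By \eqref{eq:m1} at $\lambda,2\lambda,\dots$, we have
\begin{equation}\label{eq:vague}
\lambda\int_0^\infty f(\lambda\psi)\,m\,du\to0
\end{equation}
whenever $f(y)$ is $e^{-y}$ times a polynomial in $e^{-y}$.
As in Karamata's Tauberian argument, \eqref{eq:mass} and the Weierstrass theorem extend \eqref{eq:vague} to all continuous $f$ with compact support.

Suppose that the claim fails.
Replacing $\xi$ by $-\xi$ if necessary, there are $\varepsilon>0$ and $u_j\to0$ with $u_jm(u_j)\ge2\varepsilon\psi(u_j)$.
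Let $K_0=(1+\varepsilon^2)^{1/2}$.
By \eqref{eq:inc},
\[
u\,m(u)\ge\varepsilon\psi(u_j)\ge\varepsilon K_0^{-2}\psi(u)\qquad\text{for }u\in[u_j,K_0u_j].
\]
On this interval, $m/\psi'=um/(2\varphi)\ge\varepsilon/(2K_0^2)$.
Moreover, \eqref{eq:interp} with a large fixed $K$ gives $\varphi\ge c_0\psi$ there, with $c_0>0$ independent of $j$.
Hence $\psi(K_0u_j)\ge K_0^{2c_0}\psi(u_j)$.
Take $\lambda=1/\psi(u_j)$ and a nonzero continuous $f\ge0$ supported in $[1,K_0^{2c_0}]$.
The integrand in \eqref{eq:vague} then vanishes outside $[u_j,K_0u_j]$, and the left side is at least $\varepsilon(2K_0^2)^{-1}\int f$.
This is a contradiction.

\emph{Step 3: Conclusion.}
Given $\varepsilon>0$, choose $u_0$ with $u|m|\le\varepsilon\psi$ on $(0,u_0]$.
By $ye^{-y}\le e^{-y/2}$ and \eqref{eq:mass} at $\lambda/2$, this interval contributes at most $C\varepsilon$ to the last term of \eqref{eq:m2}.
By $u|m|\le C$ and \eqref{eq:L1}, the remainder contributes at most $C\lambda^2e^{-\lambda\psi(u_0)}\to0$.
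\end{proof}

The last lemma puts the fourth-moment method of Gin\'e, G\"otze and Mason (1997) into a form that allows arrays and mixtures.

\begin{lemma}\label{lem:four}
For each $n$, let $x_1,\dots,x_{n+2}$ be i.i.d.\ given a random element $v$, with a law that may depend on $n$.
Suppose that $\PP(x_1=\dots=x_n=0)$ decays geometrically.
Let $R_m$ be the self-normalized sum of $x_1,\dots,x_m$.
If $R_m\dto\NN$ and $\E[R_m^6]=O(1)$ for $m=n,n+1,n+2$, then $\max_{g\le n+1}x_g^2/\sum_{g\le n+1}x_g^2\pto0$.
\end{lemma}

\begin{proof}
All terms below are bounded by powers of $n$, so the event $x_1=\dots=x_n=0$ contributes $o(1)$.
Off this event, let $y$ and $z$ be $x_{n+1}$ and $x_{n+2}$ divided by $(\sum_{g\le n}x_g^2)^{1/2}$, and put
\[
M_j=n\,\E\big[y^{2j+1}(1+y^2)^{-j-1}\,\big|\,v,x_1,\dots,x_n\big].
\]
By exchangeability, $\E[R_{n+2}^2]=1+(n+2)(n+1)\E[yz/(1+y^2+z^2)]+o(1)$.
Since
\[
\frac{yz}{1+y^2+z^2}=\sum_{j\ge0}\frac{y^{2j+1}}{(1+y^2)^{j+1}}\,\frac{z^{2j+1}}{(1+z^2)^{j+1}}
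\]
and $\E[R_{n+2}^2]\to1$, we obtain $\sum_j\E[M_j^2]\to0$.

In the sample of size $n+1$, let $u_g=x_g/(\sum_hx_h^2)^{1/2}$ and $D_g=u_g\sum_{h\ne g}u_h$.
Then
\[
D_{n+1}=\frac{yR_n}{1+y^2},\qquad \sum_gD_g=R_{n+1}^2-1=2D_{n+1}+\frac{R_n^2-1}{1+y^2}.
\]
Exchangeability gives
\[
\E[(R_{n+1}^2-1)^2]=2\,\E\sum_gD_g^2+\frac{n+1}{n}\E[R_n(R_n^2-1)(M_0-M_1)]+o(1).
\]
Squaring $u_gR_{n+1}=D_g+u_g^2$ and summing over $g$ gives
\[
\E[R_{n+1}^2]=\E\sum_gD_g^2+\frac{2(n+1)}{n}\E[R_nM_1]+\E\sum_gu_g^4+o(1).
\]
The terms involving $M_0$ and $M_1$ vanish by the Cauchy--Schwarz inequality.
The two left sides tend to $2$ and $1$.
Hence $\E\sum_gu_g^4\to0$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Define vectors $s$ and $w$ by $s_g=S_g/S$ and $w_g=A_g/A$.
If $\max_gw_g\pto0$, then $\ell^2\le\max_gw_g\pto0$.
If in addition $R$ is tight, Lemma \ref{lem:resid} with $n_G=A$ and $Q=1$ gives
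\begin{equation}\label{eq:TR}
T_k=R+o_p(1).
\end{equation}
By (F1) and (F2), (iii) therefore implies (i) and (ii).

For the converse, fix $k$ and suppose that $T=T_k\dto\NN$.
With probability approaching one, $T$ is finite and nonzero, $\sgn T=\sgn S$, and
\begin{equation}\label{eq:Tinv}
T^{-2}=\sum_g\frac{(s_g-w_g)^2}{(1-w_g)^{2k}} .
\end{equation}
By \eqref{eq:TR}, (F1) and (F2), it suffices to prove that $R$ is tight and $\max_gw_g\pto0$.

\medskip
\emph{Step 1: $R$ and $1/R$ are $O_p(1)$.}
By \eqref{eq:Tinv}, $1/|R|=\|s\|\le1+1/|T|=O_p(1)$.
Let $p_+=\lim_{M\to\infty}\limsup_G\PP(R>M)$.
Since $\PP(S>0)\to1/2$, we have $p_+\le1/2$.

Split the sample in two by independent fair coins.
Given data with $R>M$, Chebyshev's inequality shows that, with probability at least $1-4/M^2$, both parts have score sum at least $S/4$.
Both self-normalized sums then exceed $M/4$.
Given the coins, the two parts are independent samples, and their sizes diverge in probability.
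Hence $p_+\le p_+^2$, so $p_+=0$.
The same argument applies to $-R$.
By Lemma \ref{lem:mom}, every moment of $R$ is bounded in $G$.

From here until the last paragraph of the proof, let the number of clusters be Poisson$(\lambda)$, with $\lambda\to\infty$.
The normal limit of $T$ and the bounds just proved carry over by conditioning on this number.
For fixed $L\ge2$ and large $\lambda$, define $a,b>0$ by
\begin{equation}\label{eq:ab}
\lambda\,\E[\min(A_g/a,1)]=L=\lambda\,\E[\min(S_g^2/b^2,1)].
\end{equation}
Solutions exist by continuity, since $\PP(A_g>0)\ge\PP(S_g\ne0)>0$.

\medskip
\emph{Step 2: No cluster has both high leverage and a large score.}
Fix $L$ and $\eta>0$, and let $D=\{A_g>a,\ |S_g|>\eta b\}$.
We claim that
\begin{equation}\label{eq:sep}
\lambda\,\PP(D)\to0 .
\end{equation}
Suppose instead that $\lambda\PP(D)\ge c_0>0$ along a sequence.
We examine samples of intensity $t\lambda$, for a small fixed $t>0$.
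In these samples too, $T\dto\NN$.

Call a collection of clusters \emph{quiet} if its totals $A^\circ,S^\circ,V^\circ$ satisfy
\[
A^\circ\le C_0ta,\qquad \max\{V^\circ,(S^\circ)^2\}\le C_0tb^2,\qquad 0<V^\circ\le C_0(S^\circ)^2 .
\]
Here $C_0=8LC_1$, where $C_1\ge1$ is chosen by Step 1 so that $\PP(C_1^{-1}\le R^2\le C_1)\ge3/4$ at all large intensities.
Take $t<1/C_0$.
By \eqref{eq:ab} and Markov's inequality, with probability at least $3/4$, both $\sum\min(A_g/a,1)$ and $\sum\min(S_g^2/b^2,1)$ are at most $8Lt<1$.
In that case no term is truncated.
Thus a sample of intensity $t\lambda$ is quiet with probability at least $1/2$ for large $\lambda$.

Let $E_j$ be the event that exactly $j$ clusters lie in $D$ and the others form a quiet collection.
A quiet collection has no member in $D$.
Therefore, by the Poisson property,
\[
\PP(E_j)=\frac{(t\lambda\PP(D))^j}{j!}\,\PP(\text{the sample is quiet})\ge\frac{(c_0t)^j}{2\,j!}.
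\]
Given $E_j$, the clusters in $D$, labeled $1,\dots,j$, are i.i.d.\ from $\PP(\cdot|D)$ and independent of the others.
In the rest of this step, constants do not depend on $t$ or $\lambda$.

\emph{Case $k=0$.}
On $E_1$, both $s$ and $w$ are within $O(\sqrt t)$ of $(1,0,\dots,0)$, so the right side of \eqref{eq:Tinv} is $O(t)$.
Letting $\lambda\to\infty$ gives $\PP(Z^2\ge c/t)\ge c_0t/2$.
This is false for small $t$.

\emph{Case $k=1$.}
Let $\delta=S/A$, $\delta_{-g}=(S-S_g)/(A-A_g)$ and $\rho_g=S_g/A_g$.
The $g$-th term of \eqref{eq:Tinv} equals $(\delta_{-g}/\delta-1)^2$.
Put
\[
\pi_\lambda=\sup_x\PP(x\le\log|\rho_g|\le x+1\mid D),
\]
which does not depend on $t$.
Passing to a subsequence, either $\pi_\lambda$ is bounded away from zero or $\pi_\lambda\to0$.

Suppose first that $\pi_\lambda\ge c$.
Divide a unit interval into pieces of length at most $\sqrt t$.
For some piece and some sign, $\rho_g$ has that sign and $\log|\rho_g|$ lies in that piece with conditional probability at least $c\sqrt t$.
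Hence, with probability at least $ct^3$, the event $E_2$ occurs and $\rho_2/\rho_1=1+O(\sqrt t)$.
Then $S_1$ and $S_2$ have the same sign, and each of $\delta,\delta_{-1},\delta_{-2}$ equals $\rho_1(1+O(\sqrt t))$.
So clusters 1 and 2 contribute $O(t)$ to \eqref{eq:Tinv}.
The quiet clusters contribute $O(V^\circ/S^2+(A^\circ/A)^2)=O(t)$.
It follows that $\PP(Z^2\ge c/t)\ge ct^3$, which is false for small $t$.

Suppose next that $\pi_\lambda\to0$, and condition on $E_1$.
Then $\delta/\rho_1\in[1/2,2]$ for small $t$, and $\delta_{-1}=S^\circ/A^\circ$ is nonzero and independent of $\rho_1$.
For $x=\delta_{-1}/\delta$, we thus have $\PP(t^2\le|x|\le t^{-2}\mid E_1)\to0$.
If $|x|>t^{-2}$, then $|T|\le1/|x-1|\le2t^2$.
If $|x|<t^2$, then $|S^\circ/S|=|x|A^\circ/A\le t^2$, and so $V^\circ/S^2\le C_0t^4$.
The quiet clusters then contribute $O(t^2)$ to \eqref{eq:Tinv}, and $T^{-2}=(x-1)^2+O(t^2)=1+O(t^2)$.
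Hence $T$ lies within $O(t^2)$ of $\{-1,0,1\}$ with probability at least $c_0t/2-o(1)$.
The normal law gives this set probability $O(t^2)$, a contradiction for small $t$.
This proves \eqref{eq:sep}.

\medskip
\emph{Step 3: An independent decomposition.}
Return to intensity $\lambda$.
Write $x\approx y$ if
\[
\lim_{L\to\infty}\limsup_{\lambda\to\infty}\PP(\|x-y\|>\varepsilon)=0\quad\text{for every }\varepsilon>0 .
\]
Call cluster $g$ large if $A_g>a$, and small otherwise.
Superscripts $+$ and $-$ denote totals over large and small clusters.
These two collections are independent.

Each of $\sum\min(A_g/a,1)$ and $\sum\min(S_g^2/b^2,1)$ has mean $L$ and variance at most $L$.
So, with probability at least $1-8/L$,
\begin{equation}\label{eq:low}
A\ge La/2\quad\text{and}\quad V\ge Lb^2/2 .
\end{equation}
Let $\mu=\E[A^-]$ and define
\[
w_g^+=\frac{A_g1\{g\text{ large}\}}{\mu+A^+},\qquad s_g^-=\frac{S_g1\{g\text{ small}\}}{S^-},
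\]
each set to zero if its denominator vanishes.
The vectors $w^+$ and $s^-$ have disjoint supports.
We have
\[
\|w-w^+\|\le\frac{(\sum_{g\text{ small}}A_g^2)^{1/2}+|A^--\mu|}{A},\qquad
\mathrm{Var}(A^-)=\E\sum_{g\text{ small}}A_g^2\le La^2 .
\]
With \eqref{eq:low}, this gives $w\approx w^+$.

The expected number of large clusters is at most $L$.
Since \eqref{eq:sep} holds for every $\eta$, we have $\sum_{g\text{ large}}|S_g|=o_p(b)$ for fixed $L$.
As $|S|=|R|\sqrt V$, Step 1 and \eqref{eq:low} give $\sum_{g\text{ large}}|s_g|\approx0$.
Consequently $S^-/S\approx1$, $s\approx s^-$, and $R\approx S^-/\sqrt{V^-}$.

For $k=1$ we also need $(1-\max_gw_g)^{-1}=O_p(1)$.
Suppose that $\|w-w^+\|<1/2$ and $\sum_{g\text{ large}}|s_g|<1/4$.
Any cluster with $w_g>1/2$ is then large and has $|s_g-w_g|\ge1/4$.
By \eqref{eq:Tinv}, $(1-w_g)^{-1}\le4/|T|$, which gives the required bound.

Let $h(w)=\sum_gw_g^2/(1-w_g)^{2k}$ and $\Gamma=h(w)$, so that $\Gamma=O_p(1)$.
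On sets where $\|s\|$, $\|w\|$ and $(1-\max_gw_g)^{-k}$ are bounded, both $h$ and the right side of \eqref{eq:Tinv} are Lipschitz, uniformly in the number of clusters.
Using the disjoint supports,
\[
T^{-2}\approx\|s^-\|^2+h(w^+)\approx R^{-2}+\Gamma .
\]
The outer expressions do not depend on $L$, so $T^{-2}=R^{-2}+\Gamma+o_p(1)$.
Moreover, $(R,\Gamma)\approx(S^-/\sqrt{V^-},h(w^+))$, and the latter pair has independent components.
Hence every subsequential weak limit $(R_*,\Gamma_*)$ of $(R,\Gamma)$ has independent components, $R_*\ne0$ almost surely, and
\begin{equation}\label{eq:dec}
\sgn(R_*)\,(R_*^{-2}+\Gamma_*)^{-1/2}\sim\NN .
\end{equation}

\medskip
\emph{Step 4: Leverage vanishes.}
By \eqref{eq:dec} and independence, for every $z>0$,
\[
0=\E[\sgn(Z)e^{-z/Z^2}]=\E[\sgn(R_*)e^{-z/R_*^2}]\;\E[e^{-z\Gamma_*}].
\]
The last factor is positive.
By uniqueness of Laplace transforms, $R_*$ is symmetric.
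This holds for every subsequential limit, and the moments of $R$ are bounded.
Thus $\E[R]\to0$ as $\lambda\to\infty$, and Lemma \ref{lem:taub} gives $\E[R_*^2]=1$.
But \eqref{eq:dec} also gives
\[
\E\Big[\frac{R_*^2}{1+R_*^2\Gamma_*}\Big]=1 .
\]
Since $R_*\ne0$, we must have $\Gamma_*=0$ almost surely.
Hence $\max_gw_g^2\le\Gamma\pto0$ in the Poisson sample.

Finally, from a sample of fixed size $G$, draw a random subsample whose size is Poisson$(G/2)$.
This is possible with probability approaching one.
Independently of the data, the subsample contains a given cluster with maximal $A_g$ with probability approaching $1/2$.
The leverage of that cluster can only increase in the subsample.
Therefore $\max_gw_g\pto0$ for fixed sample sizes too.
\end{proof}

\subsection{Proof of Theorem \ref{thm:scores}}\label{app:scores}

\begin{proof}
We may take $p<2$.
The matrix $Q=\E[A_g]$ is positive definite, since $v'A_gv=0$ implies $v'S_g=0$.
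The Marcinkiewicz--Zygmund law and the bound $(\sum\|A_g\|^2)^{1/2}\le(\sum\|A_g\|^p)^{1/p}$ show that Lemma \ref{lem:resid} applies with $n_G=G$ and $\epsilon_G=O_p(G^{1/p-1})$.

\medskip
\emph{Step 1: A reduction.}
Suppose that
\begin{equation}\label{eq:almost}
\E\|S_g\|^q<\infty\text{ for all }q\in(0,2),\qquad\text{and}\qquad\E[S_g]=0 .
\end{equation}
Then $\Delta=O_p(G^{1/q})$ for each $q\in(1,2)$, so $\epsilon_G\Delta=o_p(\sqrt G)$.
The law of large numbers for truncated scores shows that $\liminf_G\lambda_{\min}(V)/G>0$ almost surely.
Lemma \ref{lem:resid} now gives the assertion about $W_k$, and
\[
T_k(Qv)=\frac{R(v)+o_p(1)}{1+o_p(1)} .
\]
By (F2), (i) and (ii) are equivalent under \eqref{eq:almost}.
By (F1), (ii) implies \eqref{eq:almost}.
It remains to derive \eqref{eq:almost} from (i).

\medskip
\emph{Step 2: A random direction.}
Assume (i).
Let $v$ be uniform on the unit sphere and independent of the data.
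By dominated convergence, $T_k(Qv)\dto\NN$.
For any unit vector $e$ determined by the data, $1/|v'e|=O_p(1)$.
Taking $e$ to be the direction of $S$, and then a leading eigenvector of $V$, gives
\[
\|S\|=O_p(|v'S|),\qquad \tr V=O_p(v'Vv).
\]
By \eqref{eq:lin}, $|v'S|\le O_p((\tr V)^{1/2})+o_p(\|S\|)$.
Hence $J_G$ is tight.
It follows that $\Delta=O_p((v'Vv)^{1/2})$, and \eqref{eq:lin} gives $R(v)\dto\NN$.

By Lemma \ref{lem:mom}, the variables $\min(|R(v)|,J_G^{1/2}/\varepsilon)^6$ are uniformly integrable for each fixed $\varepsilon>0$.
The upper limit of their means is therefore at most $\E[Z^6]=15$.
A diagonal argument gives $\varepsilon_n\in(0,1]$ with $\varepsilon_n\to0$ such that, for all large $n$,
\begin{equation}\label{eq:six}
\sup_{G\ge n}\E\big[\min(|R(v)|,J_G^{1/2}/\varepsilon_n)^6\big]\le16 .
\end{equation}

\medskip
\emph{Step 3: The largest score is negligible.}
Set $x_g=v'S_g$ if $|v'S_g|\ge\varepsilon_n\|S_g\|$.
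Otherwise set $x_g=\pm\varepsilon_n\|S_g\|$, with independent random signs chosen so that $\E[x_g|v,S_g]=v'S_g$.
For sums over $g\le G$, where $G\in\{n,n+1,n+2\}$,
\[
\max(v'Vv,\varepsilon_n^2\tr V)\le\sum x_g^2\le v'Vv+\varepsilon_n^2\tr V,\qquad
\sum x_g=v'S+\varepsilon_n(\tr V)^{1/2}\zeta .
\]
By Hoeffding's inequality, each moment of $\zeta$ is bounded uniformly in $n$.
The self-normalized sum of the $x_g$ therefore equals $R(v)+o_p(1)$, and its absolute value is at most $\min(|R(v)|,J_G^{1/2}/\varepsilon_n)+|\zeta|$.
Also, $x_g=0$ only if $S_g=0$.
In view of \eqref{eq:six}, Lemma \ref{lem:four} applies.

Since $(v'S_g)^2\le x_g^2\le\|S_g\|^2$, we obtain $\max_g(v'S_g)^2/\tr V\pto0$.
Taking $e$ in Step 2 to be the direction of the longest score gives $\max_g\|S_g\|^2/\tr V\pto0$.
By (F1), the moment condition in \eqref{eq:almost} holds.
In particular, $\tr V=o_p(G^2)$ and $S/G\to\E[S_g]$.
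Tightness of $J_G$ then forces $\E[S_g]=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sizes}}\label{app:sizes}

\begin{proof}
Let $N=\sum_gN_g$ and $B^2=\sum_g\sigma^2(N_g)$.
Because $\kappa$ is nondecreasing,
\[
\max_gN_g/N\le\max_g\sigma^2(N_g)/B^2 .
\]
By (F1), relative stability of $\sigma^2(N_g)$ implies that of $N_g$.
So the three cases are exclusive and exhaustive.

We use two inequalities conditionally on the sizes.
The first is $\E|\sum\xi_g|^p\le2\sum\E|\xi_g|^p$ for independent centered $\xi_g$ (von Bahr and Esseen, 1965).
The second is the Paley--Zygmund inequality.
With parts 2 and 3 of Assumption \ref{a:size}, it gives $c_1>0$ such that, for every unit vector $v$,
\begin{equation}\label{eq:PZ}
\PP\big(|v'S_g|\ge c_1\sigma(N_g)\,\big|\,N_g\big)\ge c_1 .
\end{equation}

Suppose that $N_g$ is relatively stable, as in cases (a) and (b).
Then $\sum(N_g/N)^p\pto0$.
Hence $A-\sum N_gQ(N_g)=o_p(N)$ and $(\sum\|A_g\|^p)^{1/p}=o_p(N)$.
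The average $\sum N_gQ(N_g)/N$ converges to $Q=\E[A_g]/\E[N_g]$ if $\E[N_g]<\infty$.
Otherwise clusters of bounded size hold a vanishing share of $N$, and it converges to $Q=\lim_nQ(n)$.
Parts 1 and 2 of Assumption \ref{a:size} give $Q(N_g)\ge(c/C)I$, so $Q$ is positive definite.
Finally, $\Delta=O_p(B)$ by conditional second moments.
Lemma \ref{lem:resid} with $n_G=N$ gives
\begin{equation}\label{eq:B}
T_k(Qv)=\frac{v'S+o_p(B)}{(v'Vv)^{1/2}+o_p(B)} .
\end{equation}

\medskip
\emph{Case (a).}
Let $\Omega=\E[V|N_1,\dots,N_G]$, so that $cB^2I\le\Omega\le CB^2I$.
Here $\sum(\sigma^2(N_g)/B^2)^p\pto0$.
Thus $V-\Omega=o_p(B^2)$, and Lyapunov's condition holds for $S$ conditionally on the sizes, in probability.
The conclusions follow from \eqref{eq:B} and the last part of Lemma \ref{lem:resid}.

\medskip
\emph{Case (b).}
Suppose that $T_k(Qv)\dto\NN$ for some unit vector $v$.
Let $\zeta_1\ge\zeta_2\ge\cdots$ be the ordered values of $\sigma^2(N_g)$, and let $\tau_j=\sum_{i>j}\zeta_i$.

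First, $\zeta_1/\tau_1=O_p(1)$.
Otherwise, along a subsequence, there are $\eta_G\to0$ with $\PP(\tau_1\le\eta_G\zeta_1)\ge c$.
On this event, all clusters but the largest contribute $o_p(B)$ to $v'S$ and $o_p(B^2)$ to $v'Vv$.
By \eqref{eq:PZ} and \eqref{eq:B}, $T_k(Qv)$ is then within $o(1)$ of $\{-1,1\}$ with probability bounded away from zero.
This contradicts the normal limit.

Next, $\zeta_1/\tau_j=O_p(1)$ for each fixed $j$.
To see this, retain each cluster independently with probability $1/2$.
With probability $2^{-j}$, the largest cluster is retained and the next $j-1$ are dropped.
The ratio $\zeta_1/\tau_1$ of the subsample is then at least the ratio $\zeta_1/\tau_j$ of the full sample, and the former is $O_p(1)$.
It follows that $B^2\le j\zeta_1+\tau_j=O_p(\tau_j)$.

Now put $\omega_g=\min(\sigma^2(N_g),\zeta_j)$.
Then $\sum\omega_g\ge\tau_j$ and $\max\omega_g/\sum\omega_g\le1/j$.
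By the von Bahr--Esseen inequality, with probability at least $1-Cj^{1-p}$,
\[
v'Vv\ge\sum_g\omega_g\frac{(v'S_g)^2}{\sigma^2(N_g)}\ge\frac c2\sum_g\omega_g\ge\frac c2\,\tau_j .
\]
Since $j$ is arbitrary, $B^2=O_p(v'Vv)$.
Thus \eqref{eq:B} gives $R(v)\dto\NN$.
By (F2) and (F1), $\max_g(v'S_g)^2=o_p(v'Vv)=o_p(B^2)$.
Applying \eqref{eq:PZ} to the largest cluster, we get $\zeta_1/B^2\pto0$.
So $\sigma^2(N_g)$ is relatively stable, a contradiction.

\medskip
\emph{Case (c).}
There are $\eta>0$ and $x_j\to\infty$ such that $p_j=\PP(N_g>x_j)$ satisfies $x_jp_j\ge\eta\,\E[\min(N_g,x_j)]$.
Fix a small $t\in(0,1)$ and take $G=\lceil\eta t/(2p_j)\rceil$, which diverges with $j$.
Define the disjoint events
\[
E_g=\Big\{N_g>x_j,\ \sum_{h\ne g}N_h\le tx_j\Big\}.
\]
The sum $\sum_{h\ne g}\min(N_h,x_j)$ has mean at most $tx_j/2$.
It is therefore at most $tx_j$ with probability at least $1/2$, and then no term is truncated.
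Hence $\PP(\bigcup_gE_g)\ge Gp_j/2\ge\eta t/4$.

Condition on sizes for which $E_1$ occurs.
Let $\sigma=\sigma(N_1)$, and let $A^\circ,S^\circ,V^\circ$ be the totals over $h\ne1$.
If $A$ is singular, then $W_0=\infty$; in that case set $\delta=0$, and otherwise set $\delta=A^{-1}S$.
Assumption \ref{a:size} and the monotonicity of $\kappa$ give the conditional bounds
\[
\E[\tr A^\circ]\le CtN_1,\qquad \E\|S^\circ\|^2=\E[\tr V^\circ]\le Ct\sigma^2,\qquad \E[\delta'A\delta]\le C\kappa(N_1).
\]
The last one uses $\E[SS'|X_1,\dots,X_G]\le C\kappa(N_1)A$.
By \eqref{eq:PZ} and Markov's inequality, with conditional probability at least $c_1/2$, we have $\|S_1\|\ge c_1\sigma$, and each of these four variables is at most a constant multiple of its bound.
The constants do not depend on $t$ or $j$.
On this event, by the Cauchy--Schwarz inequality,
\[
\sum_{h\ne1}\|A_h\delta\|\le\sum_{h\ne1}(\tr A_h)^{1/2}(\delta'A_h\delta)^{1/2}\le(\tr A^\circ)^{1/2}(\delta'A\delta)^{1/2}\le C\sqrt t\,\sigma .
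\]
For nonsingular $A$, we have $\widehat S_h=S_h-A_h\delta$.
The residual scores sum to zero, so $\widehat S_1=A^\circ\delta-S^\circ$.
Therefore $\sum_g\|\widehat S_g\|^2\le Ct\sigma^2$, while $\|S\|\ge c_1\sigma/2$ for small $t$.
It follows that
\[
W_0\ge\frac{\|S\|^2}{\sum_g\|\widehat S_g\|^2}\ge\frac{c_2}{t}
\]
for a constant $c_2>0$.
The same argument applies on each $E_g$.
Thus $\PP(W_0\ge c_2/t)\ge c_1\eta t/8$ along the chosen sequence of sample sizes.
Taking $t=c_2/x$ completes the proof.
\end{proof}

\end{document}
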